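\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\AAttC}{\mathsf{AAttC}}
\newcommand{\CAttC}{\mathsf{CAttC}}
\newcommand{\BO}{\mathsf{BlockOrth}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Att}{Att}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Diff}{Diff}

\title{Fast Attention Tolerates Entries up to $n^{1/(d-1)}$}
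\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention head maps $Q,K,V\in[-B,B]^{n\times d}$ to $\diag(A\mathbf 1_n)^{-1}AV$, where $A=\exp(QK^\top/d)$ entry by entry. Alman and Song approximated this map to error $1/\poly(n)$ in time $n^{1+o(1)}$ when $d=O(\log n)$ and $B=o(\sqrt{\log n})$.

We enlarge their range of $B$ by a factor $n^{1/(d-1)}$, and we prove a conditional lower bound with the same exponent.
\begin{itemize}
\item For $2\le d=O(\log n)$ and $B=o(n^{1/(d-1)}\sqrt{\log n})$, a deterministic algorithm reaches error $1/\poly(n)$ in time $n^{1+o(1)}$.
\item For $37\le d=o(\log n/\log\log n)$ and $B=n^{(1+\gamma)/(d-1)}$ with constant $\gamma\in(0,1]$, even error $1/4$ needs time $n^{1+\Omega(\gamma)}$, unless the exponent $4/3$ of Hopcroft's point--line incidence problem can be lowered for integer inputs.
\end{itemize}
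Under the same hypothesis and in the same dimensions, attention with a causal mask and error $1/\poly(n)$ needs time $n^{1+\Omega(\gamma)}$ already at $B=n^{\gamma/(d-1)}$. Masking therefore makes attention polynomially harder.
\end{abstract}

\section{Introduction}

A transformer \cite{vsp17} represents each of its $n$ tokens by a query, a key and a value in $\R^d$. Its attention heads score every query against every key, turn the scores into probabilities by a softmax, and average the values accordingly. On long inputs the $n^2$ scores dominate the cost. We use the formalization of Alman and Song \cite{as23}.

\begin{definition}[Attention]
For $Q,K,V\in\R^{n\times d}$, let $A_{i,j}:=\exp(\ip{Q_i}{K_j}/d)$, where $Q_i$ and $K_j$ denote rows, and let
\[
\Att(Q,K,V):=\diag(A\mathbf 1_n)^{-1}AV .
\]
\emph{Causal} attention is given by the same formula after setting $A_{i,j}:=0$ for all $j>i$.
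\end{definition}

\begin{definition}[Approximate attention $\AAttC(n,d,B,\epsilon)$]
The input is $Q,K,V\in[-B,B]^{n\times d}$. The task is to compute every entry of $\Att(Q,K,V)$ to within $\pm\epsilon$. The same task for causal attention is denoted $\CAttC(n,d,B,\epsilon)$.
\end{definition}

The bound $B$ controls how selective a head can be. Alman and Song solve $\AAttC$ in almost linear time for $d=O(\log n)$ and $B=o(\sqrt{\log n})$. In that range all entries of $A$ agree up to a factor $n^{o(1)}$, so no query can single out a key. Their method replaces $A$ by a matrix of rank $\binom{2(g+d)}{2d}$, where $g=O(B^2+\log n)$. For $d=o(\log n)$ this rank stays $n^{o(1)}$ somewhat longer, up to $B=n^{o(1/d)}\sqrt{\log n}$. To our knowledge, no almost linear algorithm was known beyond that point in any dimension $d\ge4$. This leaves two questions.
\begin{itemize}
\item {\bf Q1.} Is almost linear time still possible once $A$ is far from every matrix of rank $n^{o(1)}$?
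\item {\bf Q2.} For a given dimension $d$, at which value of $B$ does almost linear time end?
\end{itemize}

\subsection{Our Results}

The answer to Q1 is yes. For a wide range of dimensions, the conditional answer to Q2 is $B=n^{(1+o(1))/(d-1)}$.

Our lower bound starts from Hopcroft's problem: given $N$ points and $N$ lines in the plane, does some point lie on some line? We assume that the long-standing exponent $4/3$ for this problem is optimal for polynomially bounded integer inputs (Hypothesis~\ref{hyp:hop}).

\begin{theorem}[Lower bound, informal version of Theorem~\ref{thm:lower}]\label{thm:lower_informal}
Assume the Hopcroft Hypothesis. Let $37\le d=o(\log n/\log\log n)$, and let $\gamma\in(0,1]$ be a constant. Then both $\AAttC(n,d,B=n^{(1+\gamma)/(d-1)},\epsilon=1/4)$ and $\CAttC(n,d,B=n^{\gamma/(d-1)},\epsilon=n^{-3})$ need time $n^{1+\Omega(\gamma)}$.
\end{theorem}

Our main result is an unconditional algorithm that meets the first of these thresholds.

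\begin{theorem}[Upper bound, informal version of Theorems~\ref{thm:general} and~\ref{thm:upper}]\label{thm:upper_informal}
For $2\le d=O(\log n)$, the problem $\AAttC(n,d,B=o(n^{1/(d-1)}\sqrt{\log n}),\epsilon=1/\poly(n))$ has a deterministic $n^{1+o(1)}$ time algorithm. For $2\le d\le\log n$ and arbitrary $B$, error $1/\poly(n)$ is reached in time
\[
\Big(n+\big(B/\sqrt{\log n}\big)^{d-1}\Big)\cdot 2^{O(\sqrt{d\log n})}.
\]
\end{theorem}

Where both theorems apply, the complexity at $B=n^{(1+\gamma)/(d-1)}$ is $n^{1+o(1)}$ for $\gamma\le0$ and $n^{1+\Theta(\gamma)}$ for $0<\gamma\le1$. A low-rank factorization also handles a causal mask, by prefix sums \cite{kvpf20}. So Theorem~\ref{thm:lower_informal} shows that the range $B=n^{o(1/d)}$ of the low-rank method is conditionally optimal for causal attention, while Theorem~\ref{thm:upper_informal} shows that it is not optimal without the mask.

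Theorem~\ref{thm:upper_informal} extends the almost linear range of \cite{as23} for every $d=o(\log n)$. For example, at $d=\sqrt{\log n}$ the admissible entries grow from $2^{o(\sqrt{\log n})}$ to $2^{\sqrt{\log n}}$. At $d=4$ and $B=n^{1/3}$, the running time drops from $\widetilde O(n^{4/3})$ \cite{hc26} to $n^{1+o(1)}$. At $d=c\log n$ the factor $n^{1/(d-1)}$ is a constant, and our almost linear range is the same as that of \cite{as23}. There the second bound gives time $n^{1+O(\sqrt c)}$ for $B\le2^{1/c}\sqrt{\log n}$ and $c\le 1$.

\paragraph{Related Work.}
The closest algorithms are those for fixed $d$. Gupta, Huang, Saha, Xu and Ye \cite{ghs25} obtained time $\widetilde O(n^{2-1/d})$, with polylogarithmic dependence on $B$. Huang and Chen \cite{hc26} improved this to $\widetilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$ for $d\ge2$. This is near-linear for $d\le3$, a case for which they also report independent work of Mausberg. For $d\ge4$ their exponent is at least $4/3$, and it tends to $2$ as $d$ grows. Our algorithm is polynomially faster whenever $B^{d-1}$ is polynomially below their bound, and theirs is preferable for larger $B$. Both papers point out that reducing attention to Gaussian kernel sums does not give almost linear time for polynomial $B$, because the reduction amplifies the error. Schr\"oder and Mackey \cite{sm26} use weighted subsets of the keys, as we do, to obtain near-linear time on bounded inputs.

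Earlier lower bounds rule out subquadratic time. Those of \cite{kwh23,as23,ghs25,hap26} are stated under the Strong Exponential Time Hypothesis. Saha, Xu and Ye \cite{sxy26} extend quadratic hardness to every superconstant dimension, for large entries, by a reduction from Orthogonal Vectors. These results do not give the exponent at which almost linear time ends. Recent preprints refute the Exponential Time Hypothesis, and hence its strong form (see \cite{gas26}). We use neither.

\subsection{Technique Overview}

As in \cite{ghs25}, a query may ignore every key whose score is more than $L=\Theta(\log n)$ below the best one. Scores range over an interval of length $2B^2$. The remaining keys therefore lie in a thin cap of the convex hull of the keys, of relative width about $L/B^2$. A convex body has only about $\eta^{-(d-1)/2}$ essentially different caps of relative width $\eta$, and this is the source of the term $(B/\sqrt{\log n})^{d-1}$. We use the covering theorem of Arya, da Fonseca and Mount \cite{afm23}, whose constant $2^{O(d)}$ is small enough for all $d=o(\log n)$.

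The caps overlap heavily, so we cannot afford to list the keys of each one. We use two nested recursions. The outer one partitions the \emph{queries} according to thinner and thinner caps, and it has to copy keys. After each step, the inner one compresses the copied keys. It partitions the \emph{keys} until each part is, for every query, either negligible or confined to a score window of length $O(L)$. It then replaces each part by a few weighted keys with the same low-degree moments. The inner recursion never looks at the queries, so it copies nothing. Compression shrinks the key sets at the same rate at which the outer recursion multiplies them.

This design owes much to the algorithms of Arya, da Fonseca and Mount for $\eta$-kernels and approximate polytope membership \cite{afm17a,afm17b}; see also Chan \cite{cha17}. Those algorithms approximate the \emph{largest} score. Our contribution is to recover the whole weighted sum, to inverse polynomial error, at essentially the same cost and in growing dimension. Moment matching by Carath\'eodory's theorem is classical \cite{tch57}.

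For the lower bound, we hash an instance of Hopcroft's problem into many small blocks. Reduction modulo small primes then makes the numbers in each block small as well. We turn divisibility into an inner product test by guessing quotients and squaring, in the manner of \cite{wil18,che18}. Finally, we place the blocks at separate points of a paraboloid in $\R^d$, where they do not interact. With entries of size $B$ there is room for about $B^{d-1}$ such points, which is why the two exponents agree. A causal mask separates the blocks without using any of this room.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} collects notation and known tools. Section~\ref{sec:alg} proves the upper bound and Section~\ref{sec:hard} the lower bound. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

As in \cite{as23}, running times are measured on a real RAM. Arithmetic, comparisons and $\exp$ on reals have unit cost, as do the usual operations on $O(\log n)$-bit words. We write $\log$ for the binary logarithm. We use the fact that feasibility of a rational linear program can be decided in deterministic polynomial time \cite{kha79}.

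For a finite nonempty $Y\subset\R^d$ and $q\in\R^d$, the \emph{top score}, the \emph{width} and the \emph{gap} of $y\in Y$ are
\[
h_Y(q):=\max_{y\in Y}\ip qy,\qquad w_Y(q):=h_Y(q)+h_Y(-q),\qquad \sigma_Y(q,y):=h_Y(q)-\ip qy .
\]
Passing to a subset of $Y$ cannot increase $h_Y$ or $w_Y$. The width $w_Y$ is the support function of the symmetric convex set $\Diff(Y):=\conv Y-\conv Y$.

A \emph{weighted set} $\mu$ assigns a positive weight to each point of a finite nonempty set $\supp\mu\subset\R^d$. Its total weight is $|\mu|$, its restriction to $Y$ is $\mu|_Y$, and
\[
F_\mu(q):=\sum_{y}\mu(y)\,e^{\ip qy}.
\]

\subsection{Moment Matching}

\begin{lemma}[Carath\'eodory, Tchakaloff \cite{tch57}]\label{lem:moments}
Let $g\ge1$ and $r=\binom{d+g}{d}$. Given a weighted set $\mu$, one can compute in time $|\supp\mu|\cdot\poly(r)$ a weighted set $\nu$ on at most $r$ points of $\supp\mu$ such that $\sum_y\nu(y)P(y)=\sum_y\mu(y)P(y)$ for every polynomial $P$ of degree at most $g$. In particular, $|\nu|=|\mu|$.
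\end{lemma}

\begin{proof}
Insert the weighted points one at a time. When $r+1$ points are present, their vectors of monomials of degree at most $g$ are linearly dependent, and Gaussian elimination finds a dependence. Its coefficients sum to zero because $1$ is a monomial, so one of them is positive. Subtract from the weights the largest multiple of the dependence that leaves them nonnegative. All moments are preserved, and at least one weight becomes zero. Delete the points of weight zero.
\end{proof}

\subsection{From Coverings to Partitions}

\begin{lemma}[\cite{afm23}]\label{lem:afm}
There is an absolute constant $C$ with the following property. Let $d\ge2$ and $0<\eta\le1$, and let $\cC\subset\R^d$ be a convex body with centroid $0$. Then $\cC$ is covered by at most $C^d\eta^{-(d-1)/2}$ convex bodies of the form $c+\cS$, where $\cS=-\cS$ and $c+2\cS\subseteq(1+\eta)\cC$.
\end{lemma}

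We need the following form, in which centroids are taken within the affine hull.

\begin{corollary}\label{cor:classes}
There is an absolute constant $C_0\ge1$ with the following property. Let $d\ge2$ and $0<\eta\le1$, and let $\cC\subset\R^d$ be a compact convex set with centroid $0$. Then $\cC$ can be partitioned into at most $C_0^d\eta^{-(d-1)/2}$ classes such that
\[
2x-x'\in(1+\eta)\cC\qquad\text{whenever $x$ and $x'$ lie in the same class.}
\]
\end{corollary}

\begin{proof}
Let $E$ be the span of $\cC$. Apply Lemma~\ref{lem:afm} to the sum of $\cC$ and the unit ball of $E^\perp$, and project the covering to $E$. This covers $\cC$ by sets $c+\cS$ with $\cS=-\cS$ and $c+2\cS\subseteq(1+\eta)\cC$. By the usual volume argument, each of them splits into at most $5^d$ pieces that lie in translates of $\cS/2$. If $x,x'$ lie in one piece, then $x-x'\in\cS$, so $x+(x-x')\in c+2\cS$. Assign each point of $\cC$ to one piece containing it.
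\end{proof}

We also use two classical facts about a convex body $\cC$ in a Euclidean space of dimension at most $d$ \cite{sch14}. Write $\cC^\circ=\{x:\ip xy\le1\text{ for all }y\in\cC\}$ for the polar. First, $\cC$ has an interior point $z$, its Santal\'o point, such that $(\cC-z)^\circ$ has centroid $0$. Second, if $\cC$ has centroid $0$, then $-\cC\subseteq d\,\cC$. These facts and Corollary~\ref{cor:classes} enter only the analysis. The algorithm never computes a centroid or a covering.

\section{Attention Algorithm}\label{sec:alg}

Section~\ref{sec:param} fixes the parameters, and Section~\ref{sec:net} builds a coarse net of the keys. Section~\ref{sec:keysplit} partitions the keys, which leads to the compression lemma of Section~\ref{sec:key}. Section~\ref{sec:querysplit} partitions the queries. Section~\ref{sec:sums} combines the two recursions, and Sections~\ref{sec:main} and~\ref{sec:informal} derive the upper bounds.

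\subsection{Parameters}\label{sec:param}

Fix a constant $C_a>0$, on which hidden constants may depend. Let $n$ be large, and let $2\le d\le\log n$, $B\ge1$ and $n^{-C_a}\le\epsilon\le1$. Put
\[
\kappa:=\max\{1,B/\sqrt{\log n}\},\qquad \Gamma:=2^{\sqrt{d\log n}}.
\]
Until Section~\ref{sec:main} we assume that $\kappa^{d-1}\le n^2$. Define
\begin{align*}
L&:=\lceil\ln(9Bn^2/\epsilon)\rceil, & g&:=300L, & r&:=\tbinom{d+g}{d},\\
s&:=\big\lceil\sqrt{(\log n)/d}\,\big\rceil, & \eta&:=2^{-s}/40, & M&:=(3C_0)^d\eta^{-(d-1)/2}.
\end{align*}
Level $j\ge0$ of each recursion handles widths up to $R_j:=40L\cdot2^{sj}$. Let $J$ be the least $j\ge0$ with $R_j\ge2B^2$. For $j\ge1$ we set
\begin{equation}\label{eq:tau}
\tau_j:=\eta R_j=R_{j-1}/40\ge L .
\end{equation}

\begin{lemma}\label{lem:param}
We have $\log n\le L=O(\log n)$ and $J=O(\sqrt{\log n})$. Each of $L,J,r,\eta^{-d},M$ is at most $\Gamma^{O(1)}$. Moreover, $M^J\le\kappa^{d-1}\,\Gamma^{O(1)}$.
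\end{lemma}

\begin{proof}
The bounds on $L$ follow from $1\le B\le n^2\sqrt{\log n}$. Let $x:=(\log n)/d\ge1$, so that $\log\Gamma=d\sqrt x$ and $\sqrt x\le s\le2\sqrt x$. This bounds $\eta^{-d}$ and $M$. Next, $L\le r$ and
\[
\log r\le d\log\big(e(1+g/d)\big)=O(d\log(2x))=O(d\sqrt x).
\]
Minimality of $J$ gives $2^{sJ}\le2^s\kappa^2$. Since $\log\kappa\le2(\log n)/(d-1)\le4x$, we get $J\le1+8\sqrt x$. Finally,
\[
M^J\le2^{O(dJ)}\,\big(2^{sJ}\big)^{(d-1)/2}\le2^{O(dJ+ds)}\kappa^{d-1}\le\kappa^{d-1}\Gamma^{O(1)}.\qedhere
\]
\end{proof}

A \emph{key set} is a nonempty set of at most $n$ points of $\R^d$ whose coordinates are rationals with $O(\log n)$ bits. We will round the keys once and afterwards only pass to subsets.

\subsection{From Moments to Nets}\label{sec:net}

The next proof approximates a convex hull through high powers of linear functions, an idea also used in \cite{bar14}.

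\begin{lemma}[Net]\label{lem:net}
Given a key set $Y$, one can compute in time $|Y|\,\Gamma^{O(1)}$ a subset $Z\subseteq Y$ of size $\Gamma^{O(1)}$ and a map $\pi:Y\to Z$ such that
\begin{equation}\label{eq:net}
|\ip q{y-\pi(y)}|\le\eta\,w_Y(q)\qquad\text{for all }y\in Y,\ q\in\R^d .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:moments} to $Y$ with unit weights. Let $\nu$ be the result and $Y_1$ its support. Fix $q$, and let $c$ be the midpoint of the range of $\ip q\cdot$ on $Y_1$. Since $g$ is even and $|Y|\le2^g$,
\[
\max_{y\in Y}|\ip qy-c|^g\le\sum_{y\in Y}(\ip qy-c)^g=\sum_{y\in Y_1}\nu(y)(\ip qy-c)^g\le|Y|\Big(\frac{w_{Y_1}(q)}2\Big)^g\le w_{Y_1}(q)^g .
\]
Hence $w_Y\le2w_{Y_1}$. For $\cS:=\Diff(Y_1)$ this means $\cS\subseteq\Diff(Y)\subseteq2\cS$.

Now scan $Y$, starting with $Z=\emptyset$. If $y-z\in\eta\cS$ for some $z\in Z$, set $\pi(y):=z$. Otherwise add $y$ to $Z$ and set $\pi(y):=y$. Then \eqref{eq:net} holds because $\cS\subseteq\Diff(Y)$.

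The sets $z+\frac\eta2\cS$ for $z\in Z$ are disjoint, and they lie in one translate of $(2+\frac\eta2)\cS$. Comparing volumes in the affine hull of $Y$ gives $|Z|\le(1+4/\eta)^d\le\Gamma^{O(1)}$. Each membership test is a linear program with $O(r)$ variables and $O(\log n)$-bit coefficients, so it takes time $\Gamma^{O(1)}$.
\end{proof}

\subsection{Partitioning the Keys}\label{sec:keysplit}

\begin{lemma}\label{lem:keysplit}
Given a key set $Y$, one can partition it in time $|Y|\,\Gamma^{O(1)}$ into at most $M$ nonempty parts $Y_t$ with the following property. For every $j\ge1$, every $q$ with $w_Y(q)\le R_j$ and every $t$, at least one of these statements holds:
\begin{itemize}
\item[(a)] $\sigma_Y(q,y)>L$ for all $y\in Y_t$;
\item[(b)] $w_{Y_t}(q)\le R_{j-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Compute $Z$ and $\pi$ by Lemma~\ref{lem:net}. Call $z,z'\in Z$ \emph{close} if both $2z-z'$ and $2z'-z$ lie in $\conv Z+\eta\Diff(Z)$. Two linear programs of size $\Gamma^{O(1)}$ decide this. Scan $Z$, and attach each point to an existing \emph{leader} close to it. If there is none, the point becomes a leader and is attached to itself. The part of a leader consists of all $y\in Y$ for which $\pi(y)$ is attached to it.

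Closeness is invariant under translation, so to count leaders we may assume that $\cC:=\conv Z$ has centroid $0$. Then $(1+\eta)\cC\subseteq\cC+\eta\Diff(Z)$. Thus two points in the same class of Corollary~\ref{cor:classes} are close. No two leaders are close, so there are at most $M$ of them.

Let $w_Y(q)\le R_j$, and abbreviate $\sigma(\cdot):=\sigma_Y(q,\cdot)$ and $\tau:=\tau_j$. If $z$ and $z'$ are close, then $\ip q{2z-z'}\le h_Y(q)+\tau$, which rearranges to $\sigma(z')\le2\sigma(z)+\tau$. For $y,y'$ in the part of the leader $z$, this inequality and \eqref{eq:net} give
\[
\sigma(y')\le\sigma(\pi(y'))+\tau\le2\sigma(z)+2\tau\le4\sigma(\pi(y))+4\tau\le4\sigma(y)+8\tau .
\]
If (a) fails, some $y$ in the part has $\sigma(y)\le L\le\tau$. All gaps in the part then lie in $[0,12\tau]$, and (b) follows from \eqref{eq:tau}.
\end{proof}

\subsection{Key Lemma}\label{sec:key}

The procedure \textsc{Compress} of Algorithm~\ref{alg:main} replaces a weighted set by a small one that serves all queries of bounded width at once.

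\begin{lemma}[Compression]\label{lem:compress}
Let $\mu$ be a weighted set whose support is a key set $Y$, and let $0\le j\le J$. In time $|Y|\,\Gamma^{O(1)}$, the call \textsc{Compress}$(\mu,j)$ returns a weighted set $\nu$ on at most $rM^j$ points of $Y$ such that $|\nu|=|\mu|$ and
\[
|F_\nu(q)-F_\mu(q)|\le|\mu|\,e^{h_Y(q)-L}\qquad\text{for all $q$ with }w_Y(q)\le R_j .
\]
\end{lemma}

\begin{proof}
The claims about the support and the total weight follow by induction from Lemmas~\ref{lem:moments} and~\ref{lem:keysplit}. On each of the $j+1$ levels, the inputs of the recursive calls partition $Y$. This gives the running time.

We prove the error bound by induction on $j$. For $j=0$, let $P$ be the Taylor polynomial of $e^x$ at $0$ of degree $g$. Since $40e^2<300$, for all $x\in[-40L,0]$ we have
\[
|e^x-P(x)|\le\frac{(40L)^{g+1}}{(g+1)!}\le\Big(\frac{40eL}{g+1}\Big)^{g+1}\le e^{-g}\le\tfrac12e^{-L}.
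\]
For every $y\in Y$, the number $\ip qy-h_Y(q)$ lies in this interval. The polynomial $y\mapsto P(\ip qy-h_Y(q))$ has the same weighted sum under $\mu$ and $\nu$. Hence
\[
e^{-h_Y(q)}\,|F_\nu(q)-F_\mu(q)|\le\tfrac12e^{-L}(|\mu|+|\nu|)=e^{-L}|\mu| .
\]

For $j\ge1$, let $\mu_t:=\mu|_{Y_t}$ and let $\nu_t$ be its compression. We claim that
\[
|F_{\nu_t}(q)-F_{\mu_t}(q)|\le|\mu_t|\,e^{h_Y(q)-L}.
\]
In case (b) of Lemma~\ref{lem:keysplit}, this follows from the induction hypothesis and $h_{Y_t}\le h_Y$. In case (a), both sums lie in $[0,|\mu_t|e^{h_Y(q)-L}]$, because $\nu_t$ is supported in $Y_t$ and has positive weights of total $|\mu_t|$. Summing over $t$ finishes the induction.
\end{proof}

\begin{algorithm}[t]
\caption{Exponential sums by nested recursion}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Compress}{$\mu,j$} \Comment{Lemma~\ref{lem:compress}}
\If{$j=0$} \Return the weighted set given by Lemma~\ref{lem:moments}
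\EndIf
\State Partition $\supp\mu$ into parts $Y_t$ by Lemma~\ref{lem:keysplit}
\State \Return the union of the weighted sets \textsc{Compress}$(\mu|_{Y_t},j-1)$
\EndProcedure
\Statex
\Procedure{Evaluate}{$X,\mu,j$} \Comment{Lemma~\ref{lem:evaluate}}
\State $\nu\gets$ \textsc{Compress}$(\mu,j)$
\If{$j=0$}
\State Output $F_\nu(q)$ for each $q\in X$ \Comment{at most $r$ terms each}
\Else
\State Apply Lemma~\ref{lem:querysplit} to $X$ and $\supp\nu$ to obtain pairs $(X_t,Y_t)$
\State Call \textsc{Evaluate}$(X_t,\nu|_{Y_t},j-1)$ for each $t$
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Partitioning the Queries}\label{sec:querysplit}

We first apply Corollary~\ref{cor:classes} to the polar of the convex hull.

\begin{lemma}\label{lem:queryclasses}
Let $Z\subset\R^d$ be finite and nonempty, and let $R>0$. The set $\{q:w_Z(q)\le R\}$ can be partitioned into at most $M$ classes such that any $q,q'$ in the same class satisfy
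\begin{equation}\label{eq:similar}
\sigma_Z(q',z)\le4\sigma_Z(q,z)+\eta R\qquad\text{for all }z\in Z .
\end{equation}
\end{lemma}

\begin{proof}
The vectors with $w_Z(q)\le\eta R$ form one class, for which \eqref{eq:similar} is immediate. This settles the case $|Z|=1$.

Gaps and widths do not change when $Z$ is translated. So assume that the Santal\'o point of $\cC:=\conv Z$, taken in its affine hull, is $0$. Let $E$ be the span of $\cC$. Scores do not change when $q$ is projected to $E$, so we only consider $q\in E$. The polar $\cC^\circ\subset E$ equals $\{q\in E:h_Z(q)\le1\}$ and has centroid $0$. From $-\cC^\circ\subseteq d\,\cC^\circ$ we get $0\le h_Z(-q)\le d\,h_Z(q)$. Every $q$ outside the first class therefore has
\[
\eta R/(d+1)<h_Z(q)\le R .
\]

Group these vectors by the integer $i\ge0$ for which $2^{-i-1}R<h_Z(q)\le2^{-i}R$. Only values with $2^i\eta<d+1$ occur. Let $\eta_i:=\min\{1,2^i\eta\}$, and partition $\cC^\circ$ by Corollary~\ref{cor:classes} with parameter $\eta_i$. Divide group $i$ according to the class of $\hat q:=q/h_Z(q)$.

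If $q$ and $q'$ end up together, then $\ip{2\hat q-\hat q'}z\le1+\eta_i$ for all $z\in Z$. Equivalently,
\[
\frac{\sigma_Z(q',z)}{h_Z(q')}\le2\,\frac{\sigma_Z(q,z)}{h_Z(q)}+\eta_i .
\]
Since $h_Z(q')\le2h_Z(q)$ and $\eta_ih_Z(q')\le\eta R$, this implies \eqref{eq:similar}.

It remains to count. We have $\eta_i\ge\eta$ and $\eta_i\ge2^i\eta/(d+1)$. As $d\ge2$, it follows that $\eta_i^{-(d-1)/2}\le\eta^{-(d-1)/2}\sqrt{d+1}\,2^{-i/2}$. The number of classes is thus at most
\[
1+C_0^d\eta^{-(d-1)/2}\sqrt{d+1}\sum_{i\ge0}2^{-i/2}\le5\sqrt{d+1}\;C_0^d\eta^{-(d-1)/2}\le M .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:querysplit}
Let $Y$ be a key set, let $j\ge1$, and let $X$ be a finite set of vectors $q$ with $w_Y(q)\le R_j$. In time $(|X|+|Y|)\,\Gamma^{O(1)}$ one can partition $X$ into at most $M$ nonempty parts $X_t$, and compute nonempty sets $Y_t\subseteq Y$, such that every $q\in X_t$ satisfies both of these statements:
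\begin{itemize}
\item[(a)] $\sigma_Y(q,y)>L$ for all $y\in Y\setminus Y_t$;
\item[(b)] $w_{Y_t}(q)\le R_{j-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Compute $Z$ and $\pi$ by Lemma~\ref{lem:net}. Let $\tau:=\tau_j$, and define the caps
\[
Z(q,a):=\{z\in Z:\sigma_Z(q,z)\le a\tau\}.
\]
Say that $q^*$ \emph{accepts} $q$ if $Z(q,2)\subseteq Z(q^*,9)\subseteq Z(q,37)$. This can be tested in time $O(d|Z|)$. Scan $X$, and attach each query to an existing leader that accepts it. If there is none, the query becomes a leader and is attached to itself.

Apply Lemma~\ref{lem:queryclasses} with $R=R_j$. By \eqref{eq:similar}, used once in each direction, every query accepts all queries in its own class. So the leaders lie in distinct classes, and there are at most $M$ of them. For the leader $q_t$, let $X_t$ be the set of queries attached to it, and let $Y_t:=\pi^{-1}(Z(q_t,9))$. The running time follows.

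Let $q\in X_t$. If $y\notin Y_t$, then $\pi(y)\notin Z(q,2)$, and \eqref{eq:net} gives
\[
\ip qy\le\ip q{\pi(y)}+\tau<h_Z(q)-\tau\le h_Y(q)-L .
\]
This proves (a), and shows that $Y_t$ contains every key of gap $0$. If $y\in Y_t$, then $\pi(y)\in Z(q,37)$, so $\ip qy\in[h_Z(q)-38\tau,\,h_Z(q)+\tau]$. Hence $w_{Y_t}(q)\le39\tau\le R_{j-1}$.
\end{proof}

\subsection{From the Two Partitions to Exponential Sums}\label{sec:sums}

\begin{lemma}\label{lem:evaluate}
Let $\mu$ be a weighted set whose support is a key set $Y$. Let $X$ consist of at most $n$ vectors $q$ with $w_Y(q)\le R_J$. Then \textsc{Evaluate}$(X,\mu,J)$ runs in time $(n+\kappa^{d-1})\,\Gamma^{O(1)}$. For each $q\in X$, its output is within $(2J+1)|\mu|\,e^{h_Y(q)-L}$ of $F_\mu(q)$.
\end{lemma}

\begin{proof}
We prove the error bound by induction, with a general level $j$ in place of $J$. Fix $q$ with $w_Y(q)\le R_j$, and let $\mathcal E:=|\mu|e^{h_Y(q)-L}$. Replacing $\mu$ by $\nu$ costs at most $\mathcal E$, by Lemma~\ref{lem:compress}. This settles $j=0$.

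For $j\ge1$, note that $\supp\nu\subseteq Y$ and $|\nu|=|\mu|$. So Lemma~\ref{lem:querysplit} applies, and by its part (a), restricting $\nu$ to $Y_t$ costs at most $\mathcal E$. By its part (b), the induction hypothesis applies to the recursive call. Neither the total weight nor the top score has increased, so that call has error at most $(2j-1)\mathcal E$. The three errors add up to $(2j+1)\mathcal E$.

Apart from its recursive calls, a call with input $(X',\mu')$ takes time $(|X'|+|\supp\mu'|)\,\Gamma^{O(1)}$. At the root this is $n\,\Gamma^{O(1)}$. On level $j<J$ there are at most $M^{J-j}$ calls, and their query sets partition $X$. Each of them receives at most $rM^{j+1}$ keys, because its parent has run \textsc{Compress} at level $j+1$. So the level costs $(n+rM^{J+1})\,\Gamma^{O(1)}$ in total. Sum over the levels and use Lemma~\ref{lem:param}.
\end{proof}

\subsection{Main Upper Bound}\label{sec:main}

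\begin{theorem}\label{thm:general}
Fix $C_a>0$. For $2\le d\le\log n$, $B>0$ and $n^{-C_a}\le\epsilon\le1$, the problem $\AAttC(n,d,B,\epsilon)$ can be solved deterministically in time
\[
\Big(n+\big(B/\sqrt{\log n}\big)^{d-1}\Big)\cdot2^{O(\sqrt{d\log n})}.
\]
\end{theorem}

\begin{proof}
We may assume that $B\ge1$ and that $n$ is large. If $\kappa^{d-1}>n^2$, direct evaluation in time $O(n^2d)$ is fast enough. So assume $\kappa^{d-1}\le n^2$.

Let $q_i:=Q_i/d$. By binary search, round each entry of $K$ toward zero to a dyadic rational with $O(\log n)$ bits, changing it by at most $e^{-L}/(2B)$. Each score changes by at most $e^{-L}/2$, so each $A_{i,j}$ changes by a factor within $1\pm e^{-L}$. The rounded rows form a key set $Y$, and $w_Y(q_i)\le2B^2\le R_J$ for all $i$.

Let $\omega\in[1,3]^n$. Give the $j$-th rounded key weight $\omega_j$, adding the weights of equal keys, and call the result $\mu$. Then $|\mu|\le3n$ and $F_\mu(q)\ge e^{h_Y(q)}$. By Lemma~\ref{lem:evaluate}, we obtain every $F_\mu(q_i)$ with relative error at most $3n(2J+1)e^{-L}$. Including the rounding, we obtain every $(A\omega)_i$ with relative error at most
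\[
\zeta:=n^2e^{-L}\le\epsilon/(9B).
\]

Do this for $\omega=\mathbf 1_n$ and, for each column $\ell$ of $V$, for the vector $\omega^\ell$ with entries $2+V_{j,\ell}/B$. We have
\[
\Att(Q,K,V)_{i,\ell}=B\Big(\frac{(A\omega^\ell)_i}{(A\mathbf 1_n)_i}-2\Big).
\]
The fraction is at most $3$, and our estimate of it has relative error at most $3\zeta$. The output error is therefore at most $9B\zeta\le\epsilon$. We made $d+1$ calls to \textsc{Evaluate}, which gives the time bound.
\end{proof}

\subsection{Proof of \texorpdfstring{Theorem~\ref{thm:upper_informal}}{the Upper Bound}}\label{sec:informal}

\begin{theorem}[Upper bound, formal statement of Theorem~\ref{thm:upper_informal}]\label{thm:upper}
Let $d\ge2$ and $\epsilon=1/\poly(n)$. Then $\AAttC(n,d,B,\epsilon)$ can be solved deterministically
\begin{itemize}
\item[(i)] in time $n^{1+\gamma+o(1)}$, if $d=o(\log n)$ and $B\le n^{(1+\gamma)/(d-1)}\sqrt{\log n}$ with $\gamma\ge0$;
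\item[(ii)] in time $n^{1+o(1)}$, if $d=O(\log n)$ and $B=o(n^{1/(d-1)}\sqrt{\log n})$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:general}, because $\sqrt{d\log n}=o(\log n)$.

For part (ii), write $B=\xi\,n^{1/(d-1)}\sqrt{\log n}$, where $\xi=\xi(n)\to0$. For those $n$ with $n^{1/(d-1)}>\xi^{-1/2}$, we have $d-1<2\log n/\log(1/\xi)=o(\log n)$, and part (i) applies with $\gamma=0$. For the remaining $n$, we have $B\le\sqrt{\xi\log n}=o(\sqrt{\log n})$. There we use the theorem of \cite{as23} that $\AAttC(n,O(\log n),o(\sqrt{\log n}),1/\poly(n))$ is solvable in deterministic time $n^{1+o(1)}$.
\end{proof}

\section{Hardness}\label{sec:hard}

Section~\ref{sec:hyp} states our hypothesis. Section~\ref{sec:block} introduces an intermediate problem and reduces it to both kinds of attention. Section~\ref{sec:result} reduces Hopcroft's problem to the intermediate problem.

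\subsection{Fine-Grained Hypothesis}\label{sec:hyp}

\begin{hypothesis}[Hopcroft Hypothesis]\label{hyp:hop}
For every $\delta>0$ there is a constant $c\ge1$ such that no randomized algorithm with error probability at most $1/3$ solves the following problem in time $O(N^{4/3-\delta})$. Given $N$ points $(x,y)$ and $N$ lines $(a,b)$, all with integer coordinates in $[-N^c,N^c]$, decide whether $y=ax+b$ for some point and some line.
\end{hypothesis}

The best bound we know of is $O(N^{4/3})$, by Chan and Zheng \cite{cz22}. It improves Matou\v{s}ek's bound from 1993 \cite{mat93} by a factor $2^{O(\log^*N)}$. Erickson proved a matching lower bound for partitioning algorithms \cite{eri96}, and used the problem as a source of reductions \cite{eri95}. The restriction to integers makes Hypothesis~\ref{hyp:hop} formally stronger than the same statement for real inputs. Our reductions use only rationals with $O(\log N)$ bits, so they are valid on a word RAM as well.

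\subsection{Block Orthogonality}\label{sec:block}

\begin{definition}[$\BO(n,m,\Lambda)$]
Let $\Lambda\ge1$ be an integer. The input is a list of at most $n/2$ vectors in $\Z^m$ of Euclidean norm at most $\Lambda$. Each vector is a \emph{probe} or an \emph{item}, and $\ip\alpha\beta\le0$ for every probe $\alpha$ and every item $\beta$. The list is divided into blocks, each containing at least one item. The task is to decide, for each probe $\alpha$, whether it is \emph{matched}, meaning that some item $\beta$ in its own block has $\ip\alpha\beta=0$.
\end{definition}

In the next two lemmas, $d:=m+1$ and $T:=\lceil\ln(10n)\rceil$, and $n$ is large. Both reductions take time $n\cdot\poly(d,\log(n\Lambda))$.

\begin{lemma}\label{lem:unmasked}
$\BO(n,m,\Lambda)$ reduces to one instance of $\AAttC(n,d,16dT\Lambda n^{1/m},1/4)$.
\end{lemma}

\begin{proof}
Add a \emph{dummy} item $\beta=0$ to each block. Let $\chi=1$ for dummies and $\chi=0$ for the original items. Put $G:=\lceil n^{1/m}\rceil$ and $H:=4\Lambda G$, and give the blocks distinct labels in $\{0,\dots,G-1\}^m$. For a probe $\alpha$ in block $z$ and an item $\beta$ in block $z'$, define
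\[
u:=4\Lambda z+\alpha,\qquad p:=4\Lambda z'+\beta,\qquad \phi:=\|\beta\|^2-\|p\|^2-\chi .
\]
The probe becomes the row $dT\cdot(2u,H)$ of $Q$. The item becomes the row $(p,\phi/H)$ of $K$ and the row $(1-\chi,0,\dots,0)$ of $V$. Repeat probes and items until each matrix has $n$ rows. We have $\|u\|_\infty,\|p\|_\infty\le H$ and $|\phi|\le dH^2$. So all entries have absolute value at most $2dTH\le16dT\Lambda n^{1/m}$.

The score of this probe and item is
\[
T\big(2\ip up+\phi\big)=T\big(\|u\|^2-\|\alpha\|^2\big)+T\psi,\qquad\text{where }\psi:=\|\alpha\|^2+\|\beta\|^2-\|u-p\|^2-\chi .
\]
The first term depends only on the probe, so it cancels in the normalization. If $z\ne z'$, then $\|u-p\|\ge2\Lambda$, and hence $\psi\le-2\Lambda^2\le-2$. If $z=z'$, then $\psi=2\ip\alpha\beta-\chi$. This is $0$ for an original item orthogonal to $\alpha$, it is $-1$ for the dummy, and it is at most $-2$ otherwise.

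If the probe is matched, the dummies together receive probability at most $ne^{-T}\le0.1$, so the first output coordinate is at least $0.9$. If it is not matched, the original items together receive probability at most $0.1$, so that coordinate is at most $0.1$. Error $1/4$ separates the two cases.
\end{proof}

\begin{lemma}\label{lem:causal}
$\BO(n,m,\Lambda)$ reduces to one instance of $\CAttC(n,d,dT\Lambda,n^{-3})$.
\end{lemma}

\begin{proof}
Pad the vectors with a zero coordinate, and write tokens as triples (query, key, value). Let $e_1,e_2$ be the first two unit vectors. The first token is $(0,0,e_1)$. A probe $\alpha$ gives the token $(dT\alpha,0,0)$, and an item $\beta$ gives the token $(0,\beta,e_2)$. For each block in turn, list its probes, then its items, and then its probes again. This uses at most $n$ tokens. Fill the remaining positions with zeros.

Consider an occurrence of a probe $\alpha$. Let $\Sigma\le n$ be the sum of $e^{T\ip\alpha\beta}$ over all earlier items. All scores are nonpositive, so the normalizing sum $D$ lies in $[1,n]$. The first two output coordinates are $1/D$ and $\Sigma/D$. The ratio of their estimates gives $\Sigma$ with error at most
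\[
\frac{(n+1)n^{-3}}{n^{-1}-n^{-3}}=O(1/n).
\]
The values of $\Sigma$ at the two occurrences of $\alpha$ differ by the sum over the items in its own block. This difference is at least $1$ if $\alpha$ is matched, and at most $ne^{-T}\le0.1$ otherwise.
\end{proof}

\subsection{Hardness Result}\label{sec:result}

\begin{theorem}[Lower bound, formal version of Theorem~\ref{thm:lower_informal}]\label{thm:lower}
Assume Hypothesis~\ref{hyp:hop}. Let $\gamma\in(0,1]$ be a constant. Let $d=d(n)$ be computable in time $O(n)$, with $37\le d=o(\log n/\log\log n)$. Then neither
\[
\AAttC\big(n,d,n^{(1+\gamma)/(d-1)},1/4\big)\qquad\text{nor}\qquad\CAttC\big(n,d,n^{\gamma/(d-1)},n^{-3}\big)
\]
has a bounded-error randomized algorithm running in time $O(n^{1+\gamma/40000})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:unmasked} or Lemma~\ref{lem:causal}, such an algorithm would solve $\BO(n,d-1,\Lambda)$ in time $O(n^{1+\gamma/40000})$ whenever $16dT\Lambda\le n^{\gamma/(d-1)}$. By Lemma~\ref{lem:hopcroft} below, this contradicts the hypothesis.
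\end{proof}

\begin{lemma}\label{lem:hopcroft}
Let $\gamma$ and $d$ be as in Theorem~\ref{thm:lower}, and put $m:=d-1$ and $\theta:=\gamma/1200$. Suppose that a bounded-error algorithm solves $\BO(n,m,\Lambda)$ in time $O(n^{1+\theta/32})$ whenever $16dT\Lambda\le n^{\gamma/m}$. Then, for every constant $c$, the problem in Hypothesis~\ref{hyp:hop} can be solved with bounded error in time $O(N^{4/3-\theta/25})$.
\end{lemma}

\begin{proof}
Let $N$ be large; hidden constants may depend on $c$ and $\gamma$. Set
\[
n:=\lceil N^{4/3-\theta}\log^3N\rceil,\quad P:=\lceil N^{1/3-\theta}\rceil,\quad t:=\lceil N^{3\theta}\rceil,\quad f:=\lfloor m/36\rfloor,\quad S:=\big\lceil N^{11\theta/(2f)}\big\rceil .
\]
Since $m\ge36$, we have $f\ge m/72$ and $f\ge1$. Since $f=o(\log N/\log\log N)$,
\begin{equation}\label{eq:small}
(\log N)^{O(f)}=N^{o(1)},\qquad S=(\log N)^{\omega(1)},\qquad S^f=N^{11\theta/2+o(1)} .
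\end{equation}
Choose independent, uniformly random primes $P_1,P_2\in[P,2P]$ and $p_1,\dots,p_f\in[S,2S]$.

For a point $(x,y)$ and a line $(a,b)$, write $\Delta:=ax+b-y$. If $\Delta\ne0$, then for any $U\ge2$ it has $O(\log N/\log U)$ prime divisors in $[U,2U]$. That interval contains $\Omega(U/\log U)$ primes. Hence
\begin{equation}\label{eq:prime}
\Pr\big[\text{a random prime in $[U,2U]$ divides }\Delta\big]=O\big((\log N)/U\big).
\end{equation}
The algorithm has two size checks. It answers ``yes'' as soon as one of them fails.

\paragraph{Step 1: Blocks.}
Buckets are indexed by tuples $(x',y',a',b')\in\Z_{P_1}^2\times\Z_{P_2}^2$.
\begin{itemize}
\item A point $(x,y)$ goes to the $P_2$ buckets with $(x',y')\equiv(x,y)\pmod{P_1}$ and $y\equiv a'x+b'\pmod{P_2}$.
\item A line $(a,b)$ goes to the $P_1$ buckets with $(a',b')\equiv(a,b)\pmod{P_2}$ and $y'\equiv ax'+b\pmod{P_1}$.
\end{itemize}
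A point and a line share a bucket if and only if both $P_1$ and $P_2$ divide $\Delta$. In that case the bucket is unique. Let $W$ be the number of such pairs.

Cut the points of each bucket into as few chunks of size at most $t$ as possible. A block consists of one chunk together with a copy of every line in its bucket. The blocks contain at most $2NP$ copies of points and at most $2NP+W/t$ copies of lines. The exact total can be computed from the bucket sizes before the blocks are built. The first check is that this total is at most $n/2$.

If there is no incidence, then \eqref{eq:prime} gives $\mathbb E[W]=O(N^{4/3+2\theta}\log^2N)$. The expected total is then $O(N^{4/3-\theta}\log^2N)=o(n)$, so the check fails with probability $o(1)$. This step takes time $n^{1+o(1)}$.

\paragraph{Step 2: Small vectors.}
Let $\rho:=\lceil(2S)^{1/6}\rceil$, and let $p$ be one of $p_1,\dots,p_f$. Write $[v]$ for the residue of $v$ modulo $p$ in $\{0,\dots,p-1\}$. For a line $(a,b)$, expand $[a]=\sum_{i=0}^5a_i\rho^i$ with digits $0\le a_i<\rho$. The integer
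\[
\Delta_p:=\sum_{i=0}^5a_i\,[\rho^ix]+[-y]+[b]
\]
is congruent to $\Delta$ modulo $p$, and $0\le\Delta_p<6\rho p$. So $p$ divides $\Delta$ if and only if $\Delta_p=kp$ for some $k\in\{0,\dots,6\rho-1\}$. For fixed $k$ we have $\Delta_p-kp=\ip uv$, where
\[
u:=\big(a_0,\dots,a_5,\,1,\,[b]-kp\big),\qquad v:=\big([x],[\rho x],\dots,[\rho^5x],\,[-y],\,1\big).
\]
Here $u\in\Z^8$ does not depend on the point, and $v\in\Z^8$ does not depend on the line. Their entries are $O(S^{7/6})$. Expanding the square gives
\[
-(\Delta_p-kp)^2=\sum_i(-u_i^2)\,v_i^2+\sum_{i<j}(-2u_iu_j)\,v_iv_j .
\]
This is an inner product of two vectors in $\Z^{36}$ with entries $O(S^{7/3})$.

Now fix $\mathbf k\in\{0,\dots,6\rho-1\}^f$. Concatenate these vectors over the pairs $(p_i,k_i)$, and pad with zeros to length $m$. Each copy of a line becomes a probe $\alpha$ and each copy of a point becomes an item $\beta$, with
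\[
\ip\alpha\beta=-\sum_{i=1}^f(\Delta_{p_i}-k_ip_i)^2\le0 .
\]
This is an instance of $\BO(n,m,\Lambda)$ with $\Lambda=O(\sqrt m\,S^{7/3})$. By \eqref{eq:small}, together with $f\ge m/72$ and $n\ge N$,
\[
16dT\Lambda\le(S/2)^3\le N^{33\theta/(2f)}\le N^{1188\theta/m}\le n^{\gamma/m}.
\]
So the assumed algorithm applies.

Run it for every $\mathbf k$. Taking a majority over $O(\log N)$ repetitions makes all answers correct with probability $1-o(1)$. There are $(6\rho)^f=N^{11\theta/12+o(1)}$ choices of $\mathbf k$, so this step takes time
\[
N^{11\theta/12+o(1)}\cdot n^{1+\theta/32}\le N^{4/3-\theta/12+\theta/24+o(1)}=N^{4/3-\theta/24+o(1)} .
\]

\paragraph{Step 3: Verification.}
Call a copy of a line \emph{flagged} if it is matched for some $\mathbf k$. This happens exactly when its block contains a point for which all of $p_1,\dots,p_f$ divide $\Delta$. The second check is that at most $N^{4/3-13\theta/4}$ copies are flagged. If it passes, test every flagged copy against the at most $t$ points of its block, and answer ``yes'' if and only if an incidence is found. This takes time $O(N^{4/3-\theta/4})$.

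\paragraph{Correctness.}
An incident point and line share a block, and the copy of the line in that block is flagged. So if an incidence exists and the calls in Step~2 are correct, the answer is ``yes''.

Suppose there is no incidence. A point and a line share at most one block. So the number of flagged copies is at most the number of pairs for which each of the $f+2$ primes divides $\Delta$. By \eqref{eq:prime} and \eqref{eq:small}, its expectation is at most
\[
N^2\cdot\frac{(O(\log N))^{f+2}}{P^2S^f}\le N^{4/3-7\theta/2+o(1)} .
\]
By Markov's inequality, the second check also fails with probability $o(1)$. The answer is therefore ``no'' with probability $1-o(1)$. The three steps together take time $O(N^{4/3-\theta/25})$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Almost linear attention does not need a low-rank attention matrix. In dimension $o(\log n)$ it is enough that the number of distinguishable caps, about $(B/\sqrt{\log n})^{d-1}$, does not exceed the number of tokens. Under the Hopcroft Hypothesis, the resulting exponent $1/(d-1)$ is optimal for $37\le d=o(\log n/\log\log n)$. It is not optimal for $d\le3$ \cite{hc26}, and we have no matching lower bound for $4\le d\le36$ or for $d=\Omega(\log n/\log\log n)$. In particular, we do not know whether time $n^{1+o(1)}$ is possible for $d=c\log n$ and $B=c\sqrt{\log n}$ with a small constant $c>0$.

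\end{document}
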